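# The Alignment Trilemma Beyond Bradley–Terry: Log-Concave Noise Is the Exact Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model retrained on its own curated outputs inherits the values of its curators. The *alignment trilemma* asserts that when an Owner and the Public curate in turn by the Bradley–Terry rule, the model cannot be stable, diverse, and aligned with both. We determine how far this obstruction extends. Our curators rank outputs by reward plus smooth noise, and keep either the best $m$ of $K$ candidates or a band of percentiles. Bradley–Terry selection is the case of Gumbel noise and $m=1$. We prove that the trilemma holds for all these rules if and only if the noise is log-concave. It holds for all top-fraction cutoffs if and only if the hazard rate is nondecreasing. It holds for the best $m$ of $K$ under every noise law if and only if $m=K-1$. In the positive cases, stability and diversity alone are incompatible, for any number of curators. In the negative cases, two opposed curators attain all three properties without any real data.

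## 1 Introduction

Retraining on outputs selected by one Bradley–Terry curator concentrates a model on that curator's best outputs (Ferbach et al., 2024). *The Alignment Game* (Anonymous, n.d.) places two curators in sequence, the *Owner* and the *Public*, and states that value alignment, diversity and stability cannot then hold together. Falahati et al. (2026a) state a related impossibility for the same loop, and Sarker et al. (2026) restate it conditionally on their convergence claims. Known escapes change the loop. Zhao et al. (2025) mix in reference data and allow extra rater noise, while Falahati et al. (2026b) draw a reward at random for each selection. This leaves open whether the trilemma belongs to sequential curation or only to the Bradley–Terry formula.

Our first contribution is an impossibility theorem for every regular log-concave noise law, including Gaussian and logistic noise. It allows any pool size and any number of retained candidates. Its core is a lower bound on the Jacobian determinant of a curation step, uniform in the number of outputs. Our second contribution is a converse, which gives three exact characterizations. It also shows that an arbitrarily small heavy-tailed contamination of Bradley–Terry noise breaks the trilemma.

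Several ideas are borrowed. Volume arguments in log-odds coordinates come from learning in games (Cheung and Piliouras, 2019; Flokas et al., 2020). Hazard rates of order statistics govern incentives in noisy contests (Ryvkin and Drugov, 2020), and we use that representation in Appendix A.4. Our coexistence mechanism is a form of disruptive selection, as in Geritz et al. (1998).

## 2 Mathematical Framework

Let $(\mathcal X,d)$ be a compact metric space with at least two points. Probability measures carry the weak topology. A *curator* consists of a continuous reward $r:\mathcal X\to\mathbb R$, a noise density and a selection rule.

**Definition 1 (Scores).** The score of an output $x$ is $r(x)$ plus independent noise with density $f$. We write $F$ for the distribution function of the noise, $S=1-F$, and $\lambda=f/S$ for the *hazard rate*.

**Definition 2 (Selection Rules).** A rule is described by the density $\varphi$ on $[0,1]$ of the score percentile of a retained output.

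- The *$(m,K)$-tournament*, $1\le m<K$, keeps the $m$ highest-scoring of $K$ independent candidates. Here $\varphi(u)=\frac Km\Pr[\mathrm{Bin}(K-1,1-u)\le m-1]$.
- The *band* $(\theta_1,\theta_2)$, $0<\theta_1<\theta_2\le1$, keeps outputs whose scores lie between these population quantiles. Here $\varphi=\mathbf 1_{(\theta_1,\theta_2)}/(\theta_2-\theta_1)$. A *cutoff* is a band with $\theta_2=1$.

**Definition 3 (Curation Weights).** Let $\nu$ be the law of $r$ under $p$. The score distribution function and the curation weight are

$$G_\nu(z)=\int F(z-s)\,\nu(ds),\qquad H_\nu(s)=\int\varphi(G_\nu(z))\,f(z-s)\,dz. \tag{1}$$

A retained output has law $(\mathcal Tp)(dx)=H_\nu(r(x))\,p(dx)$.

Under Gumbel noise, $f(z)=\exp(-z-e^{-z})$, a candidate has the top score with probability proportional to $e^{r(x)}$ (Yellott, 1977). So the $(1,K)$-tournament with this log-concave noise gives exactly the Bradley–Terry weight of Anonymous (n.d.).

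**Definition 4 (Expanding Curators).** If $\nu$ has $n$ atoms and no other mass, curation acts on their log-odds in $\mathbb R^{n-1}$. Let $D(\nu)$ be the Jacobian determinant of this action, with $D=1$ when $n=1$. The curator is *expanding* if, for each $R>0$, there is a continuous function $V\ge0$ on the laws on $[-R,R]$, vanishing only at point masses, such that

$$D(\nu)\ge1+V(\nu)\quad\text{for all finitely supported }\nu .$$

**Assumption 1 (Regular Noise).** Every noise density is positive and smooth, all its derivatives are integrable, and $\log f$ is affine on no interval.

The Gumbel, Gaussian, logistic and Student densities are regular, as are their finite mixtures.

## 3 Problem Definition

A *loop* has curators $j=1,\dots,J$, each with its own reward $r_j$, noise and rule. A round has three steps.

1. **Generation:** the model produces outputs with law $p_t$.
2. **Curation:** the curators act in order, each on the law left by its predecessor.
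3. **Retraining:** the next model fits the result exactly, so $p_{t+1}=\mathcal T_J\cdots\mathcal T_1p_t$.

The Owner–Public loop is the case $J=2$, with rewards $r_O$ and $r_P$. The three properties of the trilemma are as follows.

- **Stability:** $p_t$ converges to one limit $p_\infty$ from every $p_0$ of full support.
- **Diversity:** $p_\infty$ is not a point mass.
- **Value Alignment:** $p_\infty$ gives positive mass to both $\arg\max r_O$ and $\arg\max r_P$.

Full support is the convention of Falahati et al. (2026a). Some restriction is needed because every point mass is fixed. Positive entropy, which Anonymous (n.d.) requires, implies Diversity, and the diverse limits constructed below have positive discrete entropy.

**Remark 1.** The original proof of the trilemma uses the claim that the Owner's optima prevail when the two optimal sets are disjoint (Anonymous, n.d., Theorem 3). That claim fails for $\mathcal X=\{a,b\}$, $r_O=\mathbf 1_a$ and $r_P=2\cdot\mathbf 1_b$. For large pools the Bradley–Terry weights are uniformly close to $e^r/\mathbb E_pe^r$, so each round multiplies the odds of $b$ by about $e$. We use none of that paper's convergence statements.

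We ask which noise laws and which rules make the three properties incompatible.

## 4 Theoretical Analysis

**Theorem 1 (Volume Expansion).** *A curator is expanding in each of these cases:*

*(E1) the noise is log-concave, and the rule is any tournament or band;*

*(E2) the hazard rate is nondecreasing, and the rule is a cutoff;*

*(E3) the noise is arbitrary, and the rule is a $(K-1,K)$-tournament.*

**Collapse.** Log-odds move a bounded distance in each round, so the volume they can fill grows subexponentially. Theorem 1 makes each round with diverse rewards multiply that volume by a definite factor. Such rounds must therefore be rare.

To express this on a general space, choose $R>0$ with all $|r_j|\le R$. Let $e_1,e_2,\dots$ be the constant $1$ followed by the cosines and sines of period $4R$, in order of frequency.

**Theorem 2 (Expanding Curators: Stability Excludes Diversity).** *Consider a loop of any number of expanding curators.*

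*(i) Collapse after an arbitrarily small perturbation: Fix any law $\bar p$ and any $\delta>0$. Let $\xi_{jk}$ be independent and uniform on $[-1,1]$, and set*

$$p_0\propto\exp\Big(\delta\sum_{j\le J}\sum_{k\ge1}k^{-2}\xi_{jk}\,e_k(r_j)\Big)\,\bar p .$$

*Almost surely, for all $\varepsilon,\eta>0$,*

$$\#\{t<T:\ \max_j\operatorname{Var}_{p_t}(r_j)\ge\varepsilon\}=O(T^\eta).$$

*(ii) Two properties already conflict: If Stability holds, then $p_\infty$ is a point mass.*

**Coexistence.** For the converse, define

$$h(s)=H_{\delta_0}(s),\qquad \gamma=(\log h)''(0)=h''(0)-h'(0)^2 .$$

Here $h(s)$ is the growth factor of a rare output with reward advantage $s$, and $h(0)=1$. If $\gamma>0$, then $h(s)h(-s)>1$ for small $s\ne0$. A rare output then gains more from the curator who favors it than it loses to the other.

**Theorem 3 (Log-Convex Response: Stable Coexistence).** *Suppose the Owner and the Public share a noise law and a rule with $h'(0)\ne0$ and $\gamma>0$. Fix distinct $a,b\in\mathcal X$ and $w\in(0,1)$. There are continuous rewards with $\arg\max r_O=\{a\}$ and $\arg\max r_P=\{b\}$ such that*

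$$p_t\Rightarrow w\delta_a+(1-w)\delta_b\quad\text{for every }p_0\text{ of full support}.$$

*In particular, Stability, Diversity and Value Alignment all hold.*

Given a noise density and a family of rules, say that *the trilemma holds* if no Owner–Public loop on $\mathcal X$ built from them has all three properties, whatever the rewards.

**Theorem 4 (The Boundary of the Alignment Trilemma).**

*(i) All rules: The trilemma holds for noise $f$ and the family of all tournaments and bands if and only if $f$ is log-concave.*

*(ii) Cutoffs: It holds for noise $f$ and all cutoffs if and only if $\lambda$ is nondecreasing.*

*(iii) All noise laws: It holds for the $(m,K)$-tournament under every noise density if and only if $m=K-1$.*

*(iv) Failure with finite pools: If $\lambda$ is not nondecreasing, it fails for some tournament. If $\lambda(z)\to0$ as $z\to\infty$, it fails for the $(1,K)$-tournament for infinitely many $K$.*

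*In the positive cases of (i)–(iii), Stability and Diversity alone are incompatible, for any number of curators.*

Part (i) contains the original trilemma, for all pool sizes. Part (iv) applies to Student noise, and to Gumbel noise mixed with any positive proportion of Cauchy noise. It thus gives counterexamples with arbitrarily large pools and with noise arbitrarily close to Bradley–Terry noise in total variation.

## 5 Conclusion

Whether sequential curation must sacrifice diversity or stability depends on the shape of the curators' errors. Log-concave errors force the sacrifice under every rule considered here. Every other regular noise law admits a rule under which opposed curators sustain any prescribed mixture of their favorite outputs.

One gap remains. The necessity in Theorem 4(i) uses bands. For tournaments alone, we prove that log-concavity is sufficient and that a nondecreasing hazard rate is necessary, but we do not identify the exact class. Like the original model, ours assumes exact retraining.

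## References

G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

Anonymous. The alignment game: The inevitable conflict of values for shaping the future of generative models. Manuscript under review, n.d.

Y. K. Cheung and G. Piliouras. Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games. arXiv:1905.08396, 2019.

A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. The alignment game: A theory of long-horizon alignment through recursive curation. *AAAI*, 2026a. arXiv:2511.12804.

A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. Curated synthetic data doesn't have to collapse: A theoretical study of generative retraining with pluralistic preferences. *ICML*, 2026b. arXiv:2605.07724.

D. Ferbach, Q. Bertrand, A. J. Bose, and G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499, 2024.

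L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. arXiv:2010.09514, 2020.

S. A. H. Geritz, É. Kisdi, G. Meszéna, and J. A. J. Metz. Evolutionarily singular strategies and the adaptive growth and branching of the evolutionary tree. *Evolutionary Ecology*, 12:35–57, 1998.

W. B. Gordon. On the diffeomorphisms of Euclidean space. *American Mathematical Monthly*, 79:755–759, 1972.

S. Karlin and H. Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics*, 27:272–299, 1956.

D. Ryvkin and M. Drugov. The shape of luck and competition in winner-take-all tournaments. *Theoretical Economics*, 15:1587–1626, 2020.

A. Sarker, S. Zilberstein, M. Choudhury, M. Nakamura, and S. Mahmud. The impossibility of universal alignment: What must be sacrificed? arXiv:2612.04420, 2026.

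J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15:109–144, 1977.

H. Zhao, J. Fu, and T. Pham. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002, 2025.

## A Proofs

### A.1 Volume Expansion

We prove Theorem 1: curators of types (E1)–(E3) are expanding. Fix $R$, take all reward laws on $[-R,R]$, and write $G=G_\nu$ and $H=H_\nu$. For a tournament, define

$$\kappa_\nu(s,s')=\frac1{H(s)}\int\varphi'(G(z))\,f(z-s)\,[F(z-s')-G(z)]\,dz. \tag{2}$$

For a band, put $z_i=G^{-1}(\theta_i)$ and

$$P_-(s)=F(z_1-s),\qquad P_+(s)=S(z_2-s),\qquad P_0=1-P_--P_+,$$

$$\alpha(s)=\frac{f(z_1-s)}{P_0(s)G'(z_1)},\qquad \beta(s)=\frac{f(z_2-s)}{P_0(s)G'(z_2)},$$

with $P_+=\beta=0$ for a cutoff. Then define

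$$\kappa_\nu(s,s')=\alpha(s)\,[P_-(s')-\theta_1]+\beta(s)\,[P_+(s')-(1-\theta_2)]. \tag{3}$$

**Lemma 1 (Linearization).** *The functions $H_\nu(s)>0$ and $\kappa_\nu(s,s')$, and all their $s$-derivatives, are jointly continuous in $(\nu,s,s')$. If $g$ is bounded and $p$ is replaced by the law proportional to $e^{\epsilon g}p$, then*

$$\frac d{d\epsilon}\Big|_{\epsilon=0}\log H(s)=\int\kappa_\nu(s,r(x))\,g(x)\,p(dx).$$

*In particular, $\int\kappa_\nu(s,s')\,\nu(ds')=0$.*

*Proof.* Weak convergence of $\nu$ gives uniform convergence of $G$ and $G'$, and hence convergence of the $z_i$. The derivatives of $f$ are integrable and bounded, so the continuity claims follow from the formulas.

The perturbation gives $\dot G(z)=\int[F(z-r)-G(z)]\,g\,dp$. For a tournament, insert this in (1). For a band, use $H=P_0/(\theta_2-\theta_1)$ and $\dot z_i=-\dot G(z_i)/G'(z_i)$. The last claim is the case $g=1$. □

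In particular, $\mathcal T$ is weakly continuous. If $\nu$ has masses $\nu_i>0$ at $s_1<\dots<s_n$, then

$$D(\nu)=\det(I+N),\qquad N_{ij}=\kappa_\nu(s_i,s_j)\,\nu_j,\qquad N\mathbf 1=0 .$$

Since $N\mathbf 1=0$, both $\det(I+N)$ and $\operatorname{tr}N$ are unchanged on passing to $\mathbb R^n/\mathbb R\mathbf 1$.

We use the monotone likelihood ratio property (Karlin and Rubin, 1956). If $f$ is regular and log-concave, then $\log f$ is strictly concave. So $f(z-s')/f(z-s)$ strictly increases in $z$ when $s<s'$. An increasing density ratio implies stochastic ordering, which gives the following.

**(MLR)** The law of the reward given the score $z$ increases stochastically with $z$. For a fixed weight $k\ge0$, the law with density proportional to $k(z)f(z-s)$ increases stochastically with $s$.

**Lemma 2 (Tournament Profile).** *For a tournament, put $\psi=\varphi'/\varphi$. Then $u\psi(u)$ is positive, bounded and nonincreasing on $(0,1)$.*

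*Proof.* We have $\varphi(0)=0$ and $\varphi'(u)\propto u^{K-m-1}(1-u)^{m-1}$. Hence

$$\frac1{u\psi(u)}=\int_0^1t^{K-m-1}\Big(\frac{1-tu}{1-u}\Big)^{m-1}dt,$$

which is nondecreasing in $u$ and at least $1/(K-m)$. □

**Lemma 3 (Positive Trace).** *For a tournament with log-concave noise, $\tau(\nu)=\int\kappa_\nu(s,s)\,\nu(ds)$ is continuous and nonnegative, and it vanishes exactly at point masses.*

*Proof.* Continuity follows from Lemma 1. Let $Y\sim\nu$ be a reward with score $Z$. Let $\pi_s$ be the law with density $\varphi(G(z))f(z-s)/H(s)$. By (2),

$$\int_{s'\le t}\kappa_\nu(s,s')\,\nu(ds')=\mathbb E_{\pi_s}M_t,\qquad M_t(z)=G(z)\psi(G(z))\big(\Pr[Y\le t\mid Z\le z]-\Pr[Y\le t]\big).$$

By Lemma 2 and (MLR), $M_t$ is bounded, nonnegative and nonincreasing.

Integrate $\kappa_\nu(s',s')=\kappa_\nu(R,s')-\int_{s'}^R\partial_1\kappa_\nu(t,s')\,dt$ against $\nu$. The first term vanishes by Lemma 1, so

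$$\tau(\nu)=-\int_{-R}^R\partial_s\big(\mathbb E_{\pi_s}M_t\big)\big|_{s=t}\,dt=\int_{-R}^R\operatorname{Cov}_{\pi_t}\big(M_t,\ (\log f)'(\cdot-t)\big)\,dt .$$

Since $(\log f)'$ strictly decreases, each covariance is nonnegative, and it is positive unless $M_t$ is constant. If $0<\Pr[Y\le t]<1$, then $M_t$ is positive everywhere and tends to $0$ at $+\infty$. Otherwise $M_t=0$. The first case occurs on an interval of $t$ exactly when $\nu$ is not a point mass. □

We next write $N$ in percentile coordinates. For a tournament with any noise, put

$$u=G(z),\qquad a_i(u)=\frac{\nu_if(z-s_i)}{G'(z)},\qquad q_i=\nu_iH(s_i).$$

Then $\sum_ia_i=1$, $\int_0^1a_i=\nu_i$ and $\int_0^1\varphi a_i=q_i$. For $g\in\mathbb R^n$ and a function $y$ on $(0,1)$, set

$$Ag=\sum_ig_ia_i,\qquad (By)_i=\frac1{q_i}\int_0^1\varphi a_iy,\qquad \bar g=\sum_i\nu_ig_i .$$

Changing variables in (2) gives

$$Ng=B(\psi\,\Gamma_g),\qquad \Gamma_g(u)=\int_0^u(Ag-\bar g). \tag{4}$$

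**Proposition 5 (Determinant–Trace Inequality).** *For a tournament with log-concave noise, there is $\Theta<\infty$, depending only on $f,m,K,R$, such that every finitely supported $\nu$ satisfies*

$$\log D(\nu)\ge\tau(\nu)/\Theta .$$

*Proof.* We may assume $n\ge2$. Identify $E=\mathbb R^n/\mathbb R\mathbf 1$ with $\mathbb R^{n-1}$ through the differences $g_i-g_{i+1}$. Inequalities between vectors or matrices on $E$ are entrywise in these coordinates. So $g\ge0$ in $E$ means that $g$ is nonincreasing.

*Step 1: decomposition into positive rank-one terms.* By (MLR), $A$ and $B$ preserve the property of being nonincreasing. Hence $\ell_v(g)=-(Ag)'(v)$ is a nonnegative functional on $E$. It is continuous and integrable in $v\in(0,1)$, and

$$Ag(u)=Ag(1)+\int_u^1\ell_v(g)\,dv, \tag{5}$$

where $Ag(1)$ denotes the limit at $1$.

For a bounded function $k(u)$, let $[k]\in E$ be the class of $B(\psi k)$. By Lemma 2,

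$$[k]\ge0\quad\text{whenever } k(u)/u\text{ is nonnegative and nonincreasing.} \tag{6}$$

The following vectors are therefore nonnegative:

$$c_v=[(v-u)_+],\qquad b=[1-u],\qquad \zeta_v=[\min(u,v)-uv]=vb-c_v .$$

All coordinates of $b$ are strictly positive. Indeed, $(1-u)\psi(u)$ strictly decreases, and the laws $\varphi a_i/q_i$ are distinct and stochastically ordered. By (4) and (5), on $E$,

$$N=\int_0^1\zeta_v\,\ell_v\,dv .$$

*Step 2: a matrix of spectral radius less than one.* Put

$$L=\int_0^1c_v\ell_v\,dv\ge0,\qquad \mu=\int_0^1v\,\ell_v\,dv\ge0 .$$

On $\mathbb R^n$, define $Qg=B\big(\psi(u)\int_u^1Ag\big)$. Its entries are $Q_{ij}=k_\nu(s_i,s_j)\nu_j$, where

$$k_\nu(s,s')=\frac1{H(s)}\int\varphi'(G(z))f(z-s)S(z-s')\,dz .$$

This kernel is positive and jointly continuous. Let $\Theta$ be the ratio of its maximum to its minimum over all $\nu$ and all $s,s'\in[-R,R]$.

Integration by parts and $\varphi(0)=0$ give

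$$\sum_iq_iQ_{ij}=\int_0^1\varphi'(u)\Big(\int_u^1a_j\Big)du=q_j .$$

So the Perron eigenvalue of $Q$ is $1$. Choose $\omega$ with positive entries and $Q\omega=\omega$. Then $\max_i\omega_i/\min_i\omega_i\le\Theta$.

By (6), $\omega\ge0$ in $E$. By (5), the equation $Q\omega=\omega$ reads, in $E$,

$$\omega=A\omega(1)\,b+L\omega .$$

Since $A\omega(1)\ge\min_i\omega_i>0$, we have $0\le L\omega<\omega$ in every coordinate of $E$. Thus $L$ has spectral radius less than $1$, and $(I-L)^{-1}b=\omega/A\omega(1)$. Integrating (5) now gives

$$1+\mu\big((I-L)^{-1}b\big)=\frac{\int_0^1A\omega}{A\omega(1)}\le\Theta. \tag{7}$$

*Step 3: adding the terms from the top percentile downward.* For $0<w\le1$, let $N_w=\int_w^1\zeta_v\ell_v\,dv$. For $v\ge w$, set

$$c_{v,w}=\frac vw\zeta_w-\zeta_v=c_v-\frac vwc_w=\Big[u\Big(\frac v{\max(u,w)}-1\Big)_+\Big].$$

The last expression and (6) give $c_{v,w}\ge0$. The middle expression gives $c_{v,w}\le c_v$. Therefore

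$$N_w=\zeta_w\mu_w-L_w,\qquad \mu_w=\frac1w\int_w^1v\ell_v\,dv,\qquad L_w=\int_w^1c_{v,w}\ell_v\,dv,$$

with $0\le\mu_w\le\mu/w$ and $0\le L_w\le L$.

By the Neumann series, $x_w=(I-L_w)^{-1}\zeta_w$ satisfies

$$\zeta_w\le x_w\le w(I-L)^{-1}b .$$

So (7) gives $1\le1+\mu_w(x_w)\le\Theta$. Moreover,

$$\det(I+N_w)=\det(I-L_w)\,(1+\mu_w(x_w))>0,\qquad (I+N_w)x_w=(1+\mu_w(x_w))\,\zeta_w .$$

Jacobi's formula yields

$$-\frac d{dw}\log\det(I+N_w)=\ell_w\big((I+N_w)^{-1}\zeta_w\big)=\frac{\ell_w(x_w)}{1+\mu_w(x_w)}\ge\frac{\ell_w(\zeta_w)}\Theta .$$

Integrate over $(0,1)$, using $N_1=0$, $N_{0+}=N$ and $\int_0^1\ell_w(\zeta_w)\,dw=\operatorname{tr}N=\tau(\nu)$. □

**Lemma 4 (Bands and Cutoffs).** *A band with log-concave noise is expanding. So is a cutoff with nondecreasing hazard rate.*

*Proof.* Expectations are under $\nu$. We take $V=\operatorname{Cov}(\alpha,P_-)$, which is continuous in $\nu$. Note that $P_-$ strictly decreases.

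For a cutoff, (3) has rank at most one, and $D=1+V$. Also $\alpha(s)\propto\lambda(z_1-s)$. If $\lambda$ were constant on an interval, $\log f$ would be affine there. So $\alpha$ strictly decreases, and $V>0$ unless $\nu$ is a point mass. Log-concave noise is included, since $1/\lambda(z)=\int_0^\infty f(z+y)/f(z)\,dy$ then decreases.

Now let $\theta_2<1$ and let $f$ be log-concave. Since $P_0(s)=\int_{z_1}^{z_2}f(z-s)\,dz$, the likelihood ratio property shows that $\alpha$ strictly decreases and $\beta$ increases. So again $V>0$ unless $\nu$ is a point mass. Put

$$x=-\operatorname{Cov}(\alpha,P_+)\ge0,\qquad y=-\operatorname{Cov}(\beta,P_-)\ge0,\qquad \varrho=\frac{\mathbb EP_+}{\mathbb E[P_0+P_+]} .$$

By (3),

$$D=(1+V)\big(1+\operatorname{Cov}(\beta,P_+)\big)-xy .$$

Since $\mathbb E[\alpha P_0]=1$ and $x\le\mathbb E\alpha\,\mathbb EP_+$,

$$1+V=\mathbb E\alpha\,\mathbb EP_0+x\ge x/\varrho .$$

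By (MLR), $P_+/(P_0+P_+)$ is nondecreasing. Its covariance with $\beta$ under the law proportional to $(P_0+P_+)\nu$ is therefore nonnegative. Equivalently,

$$\operatorname{Cov}(\beta,P_+)\ge\varrho\operatorname{Cov}(\beta,P_0+P_+)=\varrho y .$$

Multiplying the last two bounds gives $(1+V)\operatorname{Cov}(\beta,P_+)\ge xy$. Hence $D\ge1+V$. □

**Lemma 5 (Discarding the Worst Candidate).** *For the $(K-1,K)$-tournament with any noise, $D(\nu)\ge(\int H^{-1}d\nu)^{1/2}$.*

*Proof.* Here $\varphi'\propto(1-u)^{K-2}$, so $\varphi''\le0$. Use the inner product $\langle g,g'\rangle=\sum_iq_ig_ig_i'$ on $\mathbb R^n$. If $\bar g=0$, then (4) and $\Gamma_g(0)=\Gamma_g(1)=0$ give

$$\langle\mathbf 1,Ng\rangle=\int\varphi'\Gamma_g=-\langle\mathbf 1,g\rangle,\qquad \langle g,Ng\rangle=\int\varphi'\Gamma_g\Gamma_g'=-\frac12\int\varphi''\Gamma_g^2\ge0 .$$

Let $y_i=1-1/H(s_i)$, so that $\langle g,y\rangle=\langle g,\mathbf 1\rangle-\bar g$ for all $g$. Define $\tilde Ng=Ng+\bar g\,y$.

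The maps $I+N$ and $I+\tilde N$ agree on $\{\bar g=0\}$ and send it into $\mathbf 1^\perp$. Their values at $\mathbf 1$ differ by $y\in\mathbf 1^\perp$. So their determinants are equal.

For $\bar g=0$ and $c\in\mathbb R$, the cross terms cancel in

$$\langle g+c\mathbf 1,\tilde N(g+c\mathbf 1)\rangle=\langle g,Ng\rangle\ge0 .$$

Thus all real eigenvalues and all singular values of $I+\tilde N$ are at least $1$. Its determinant is therefore positive and at least its largest singular value. Since $\|\mathbf 1\|=1$,

$$D\ge\|\mathbf 1+y\|=\Big(\int H^{-1}d\nu\Big)^{1/2}.\qquad\square$$

*Proof of Theorem 1.* For tournaments with log-concave noise, take $V=\tau/\Theta$ and apply Lemma 3 and Proposition 5. Lemma 4 covers the rest of (E1) and all of (E2).

For (E3), apply Lemma 5 with $V=(\int H^{-1}d\nu)^{1/2}-1$. Here $H(s)=\int\varphi(G(z+s))f(z)\,dz$ strictly increases and $\int H\,d\nu=1$. By Jensen's inequality, $V>0$ unless $\nu$ is a point mass. □

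### A.2 Collapse

We prove Theorem 2. Write $V_j(p)$, $H_j^p$ and $\kappa_j^p$ for the objects attached to curator $j$ and the law of $r_j$ under $p$. Let $p_{t,j}=\mathcal T_{j-1}\cdots\mathcal T_1p_t$ be the law that this curator receives in round $t$.

**Lemma 6 (Subexponential Volume).** *For the random $p_0$ of Theorem 2(i) and each $\eta\in(0,1)$, there is $C_\eta$ such that*

$$\mathbb E\prod_{t<T}\prod_{j\le J}\big(1+V_j(p_{t,j})\big)\le\exp(C_\eta T^\eta).$$

*Proof.* *Step 1: truncation.* Choose a smooth $\chi$ that equals $1$ on $[-R,R]$ and has compact support in $(-2R,2R)$. On $[-2R,2R]$, expand

$$\chi\log H_j^p=\sum_kh_{jk}(p)\,e_k,\qquad \chi\,\kappa_j^p(\cdot,s')=\sum_k\kappa_{jk}(p,s')\,e_k .$$

By Lemma 1 and compactness, $|h_{jk}|+|\kappa_{jk}|\le b_k$ uniformly in $j$, $p$ and $|s'|\le R$, where $b_k$ decays faster than every power of $k$.

Fix $n$ and condition on all $\xi_{jk}$ with $k>n$. For $y\in\mathbb R^{Jn}$, let $p[y]$ be the law $p_0$ with $y_{jk}$ in place of $\delta k^{-2}\xi_{jk}$ for $k\le n$. Define $\Phi_j:\mathbb R^{Jn}\to\mathbb R^{Jn}$ by adding $h_{jk}(p[y])$ to $y_{jk}$ for each $k\le n$, leaving the other curators' coordinates fixed.

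By Lemma 1, $\Phi_j$ is $C^1$. Its Jacobian is block triangular, with determinant $D_{j,n}(p[y])$, where

$$D_{j,n}(p)=\det\Big(\delta_{kl}+\int\kappa_{jk}(p,r_j)\,e_l(r_j)\,dp\Big)_{k,l\le n}.$$

*Step 2: the truncated determinant.* Suppose $p$ is finitely supported, with reward law $\nu$ for curator $j$. The identity $\det(I+XY)=\det(I+YX)$ shows that $D_{j,n}(p)$ is $D(\nu)$ with $\kappa_j^p$ replaced by its $n$th Fourier sum. The two kernels differ by at most $\sum_{k>n}b_k$ on $[-R,R]^2$.

We use the usual continuity estimate for Fredholm determinants (Anderson et al., 2010, Section 3.4). For any kernel $\kappa$,

$$\det\big(\delta_{ab}+\kappa(s_a,s_b)\nu_b\big)=\sum_{i\ge0}\frac1{i!}\int\det[\kappa(t_a,t_b)]_{a,b\le i}\,d\nu^{\otimes i}.$$

Replace one row at a time and apply Hadamard's inequality. On kernels bounded by $C$, the expression is then Lipschitz in the supremum norm, with constant $\sum_{i\ge1}i^{1+i/2}C^{i-1}/i!<\infty$. This constant does not depend on $\nu$. Hence there are $\varepsilon_n\to0$ with

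$$D_{j,n}(p)\ge1+V_j(p)-\varepsilon_n .$$

Both sides are weakly continuous, so this holds for every $p$.

*Step 3: comparing volumes.* Take $n$ with $\varepsilon_n<1$. Each $\Phi_j$ is the identity plus a bounded map, so it is proper. A proper $C^1$ self-map of Euclidean space with nowhere vanishing Jacobian determinant is a diffeomorphism (Gordon, 1972).

Thus $(\Phi_J\cdots\Phi_1)^T$ maps the box $\{|y_{jk}|\le\delta k^{-2}\}$ injectively into the box $\{|y_{jk}|\le\delta k^{-2}+Tb_k\}$. Let $p^{(n)}_{t,j}$ be the laws along the truncated trajectory. Change variables, and then average over the conditioned coordinates:

$$\mathbb E\prod_{t<T}\prod_j\big(1+V_j(p^{(n)}_{t,j})-\varepsilon_n\big)\le\prod_{k\ge1}\Big(1+\frac{Tk^2b_k}\delta\Big)^J\le e^{C_\eta T^\eta}.$$

The last step uses $\log(1+x)\le x^\eta/\eta$ and $\sum_k(k^2b_k)^\eta<\infty$.

The truncated log-weights converge uniformly to the true ones, and each $\mathcal T_j$ is continuous. By induction over the stages, $p^{(n)}_{t,j}\Rightarrow p_{t,j}$ as $n\to\infty$. Fatou's lemma completes the proof. □

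*Proof of Theorem 2.* (i) Put

$$W(p)=\sum_j\log\big(1+V_j(\mathcal T_{j-1}\cdots\mathcal T_1p)\big).$$

Lemma 6, Markov's inequality and the Borel–Cantelli lemma show that, almost surely, for each rational $\eta\in(0,1)$ and all large $T$,

$$\sum_{t<T}W(p_t)\le C_\eta T^\eta+2\log T .$$

The function $W$ is continuous and nonnegative. Curation preserves null sets, so $W(p)>0$ whenever some reward has positive variance under $p$. Hence $W$ is bounded away from zero on the compact set $\{p:\max_j\operatorname{Var}_p(r_j)\ge\varepsilon\}$. This proves (i).

(ii) Assume Stability and fix $\varepsilon\in(0,1)$. Partition a countable dense subset of $\mathcal X$ into classes according to the reward vector $(r_1,\dots,r_J)$. On class $i$, choose a law $\sigma_i$ that charges every point and gives one point mass at least $1-\varepsilon$.

Let $\Sigma$ be the space of probability vectors indexed by the classes. It is complete in $\ell^1$. For $w\in\Sigma$, put $p^w=\sum_iw_i\sigma_i$, and let $p^w_t$ be its trajectory. The strictly positive vectors form a dense $G_\delta$ subset of $\Sigma$, and they give laws of full support. So they are covered by the closed sets

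$$\Sigma_{t_0}=\{w:\ d_{LP}(p^w_t,p_\infty)\le\varepsilon\text{ for all }t\ge t_0\},$$

where $d_{LP}$ is the Lévy–Prokhorov metric. By Baire's theorem, some $\Sigma_{t_0}$ has nonempty interior. That interior contains a finitely supported vector $\bar w$.

Apply (i) with $\bar p=p^{\bar w}$ and $\delta$ small. The perturbation and the curation weights are constant on each class. So the perturbed law is $p^w$ for some $w\in\Sigma_{t_0}$, and its trajectory consists of mixtures of the same finitely many $\sigma_i$.

For almost every perturbation, all reward variances tend to zero along a subsequence. The classes have distinct reward vectors, so a further subsequence converges to a single $\sigma_i$. Thus $d_{LP}(\sigma_i,p_\infty)\le\varepsilon$, and $p_\infty$ is within $2\varepsilon$ of a point mass. The point masses form a closed set and $\varepsilon$ is arbitrary, so $p_\infty$ is a point mass. □

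### A.3 Stable Coexistence

We prove Theorem 3, beginning with two outputs. For $\nu=x\delta_\alpha+(1-x)\delta_0$, put

$$\Lambda(x,\alpha)=\log H_\nu(\alpha)-\log H_\nu(0).$$

Suppose $a$ has mass $x$, and has reward advantage $\alpha$ over $b$ for the Owner and $-\beta$ for the Public. The Owner sends $x$ to $x'$, where $\operatorname{logit}x'=\operatorname{logit}x+\Lambda(x,\alpha)$. A full round sends $x$ to $\Psi(x)$, where

$$\operatorname{logit}\Psi(x)=\operatorname{logit}x+\Delta(x),\qquad \Delta(x)=\Lambda(x,\alpha)+\Lambda(x',-\beta).$$

Both maps extend continuously to $[0,1]$ and fix its endpoints.

**Lemma 7 (Two Outputs).** *For every sufficiently small $\alpha>0$, there is $\beta\in(0,2\alpha)$ such that $\Psi$ strictly increases, $\Delta$ strictly decreases on $[0,1]$, and $\Delta(w)=0$.*

*Proof.* The function $(x,\alpha,s)\mapsto\log H_\nu(s)$ is smooth and equals $\log h(s)$ at $\alpha=0$. There $\partial_\alpha G_\nu=-xf$, exactly as for the reward law $\delta_{x\alpha}$, whose weight is $h(s-x\alpha)$. The first variation of $H$ depends only on that of $G$, so

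$$\partial_\alpha\log H_\nu(s)\big|_{\alpha=0}=-x(\log h)'(s).$$

Taylor's formula gives, uniformly in $x\in[0,1]$,

$$\Lambda(x,\alpha)=h'(0)\alpha+\gamma(\tfrac12-x)\alpha^2+O(|\alpha|^3),\qquad \partial_x\Lambda=-\gamma\alpha^2+O(|\alpha|^3).$$

For small $\alpha\ne0$ we therefore have $-1<\partial_x\Lambda<0$. In logit coordinates each stage has derivative $1+x(1-x)\partial_x\Lambda>0$. Hence $x'$ and $\Psi$ strictly increase, and $\Delta$ strictly decreases.

Finally, $\Delta(w)=h'(0)(\alpha-\beta)+O(\alpha^2)$ has opposite signs at $\beta=0$ and $\beta=2\alpha$. Choose $\beta$ to be a zero. □

*Proof of Theorem 3.* Define

$$\rho(x)=\frac{d(x,b)}{d(x,a)+d(x,b)},\qquad r_O=\alpha\rho,\qquad r_P=-\beta\rho,$$

with $\alpha,\beta$ from Lemma 7. The function $\rho$ equals $1$ only at $a$ and $0$ only at $b$, so the optimal sets are as required. Fix $p_0$ of full support.

*Step 1: intermediate outputs vanish.* A round multiplies $p$ by $\exp W_p(\rho)$, where

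$$W_p(y)=\log H_O^p(\alpha y)+\log H_P^{\mathcal T_Op}(-\beta y).$$

Both reward laws are supported in $[-2\alpha,2\alpha]$. By Lemma 1, for small $\alpha$ we have $W_p''\ge c:=\gamma\alpha^2/2$ and $|W_p'|\le C$ on $[0,1]$, uniformly in $p$. Thus $dp_t/dp_0=\exp U_t(\rho)$, with $U_t''\ge ct$ and $|U_t'|\le Ct$.

For every $\eta>0$, we have $p_0(\rho<\eta)>0$ and

$$1\ge e^{U_t(0)-C\eta t}\,p_0(\rho<\eta).$$

Hence $\limsup U_t(0)/t\le0$, and the same holds at $1$. Strong convexity gives

$$U_t(y)\le o(t)-ct\,y(1-y)/2\quad\text{uniformly in }y .$$

So $p_t(\eta\le\rho\le1-\eta)\to0$ for every $\eta>0$. Put $x_t=\int\rho\,dp_t$. By compactness, the distance from $p_t$ to $x_t\delta_a+(1-x_t)\delta_b$ tends to zero. Uniform continuity of a round then gives

$$x_{t+1}=\Psi(x_t)+o(1). \tag{8}$$

*Step 2: neither output takes over.* Suppose $x_t\to1$. Then $W_{p_t}\to W_{\delta_a}$ uniformly. Since $W_{\delta_a}(1)=0$, we have $W_{\delta_a}(0)=-\Delta(1)>0$. For small $\eta$, the positive mass $p_t(\rho<\eta)$ would then grow geometrically from some time on, which is impossible. The inequality $\Delta(0)>0$ excludes $x_t\to0$ in the same way.

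*Step 3: convergence.* If all limit points of $x_t$ lay in $\{0,1\}$, then (8) would give $x_{t+1}-x_t\to0$, and $x_t$ would converge to $0$ or $1$. So there is a limit point in $(0,1)$.

Choose an interval $[\eta,1-\eta]$, $\eta>0$, whose interior contains that point and $w$. By Lemma 7, $\Psi(x)>x$ on $(0,w)$ and $\Psi(x)<x$ on $(w,1)$. Thus $\Psi$ maps the interval into its interior, and (8) keeps $x_t$ inside it for all large $t$.

Since $\Psi$ is continuous and increasing, (8) shows that $\limsup x_t$ and $\liminf x_t$ are fixed points of $\Psi$. Both must equal $w$. □

### A.4 The Boundary of the Alignment Trilemma

*Proof of Theorem 4.* The positive statements in (i)–(iii), and the final assertion, follow from Theorems 1 and 2(ii). By Theorem 3, each negative statement needs only an example with $h'(0)\ne0$ and $\gamma>0$.

**Case 1: $f$ is not log-concave.** Then $(\log f)''>0$ on an interval. Choose $z$ in that interval with $f'(z)\ne0$. The band $(F(z),F(z+\epsilon))$ has

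$$h(s)=\frac{\int_z^{z+\epsilon}f(y-s)\,dy}{\int_z^{z+\epsilon}f(y)\,dy}.$$

As $\epsilon\to0$, we get $h'(0)\to-f'(z)/f(z)\ne0$ and $\gamma\to(\log f)''(z)>0$. This proves (i).

**Case 2: $\lambda'(z)<0$ for some $z$.** The cutoff at $\theta_1=F(z)$ has $h(s)=S(z-s)/S(z)$. So $h'(0)=\lambda(z)>0$ and $\gamma=-\lambda'(z)>0$. This proves (ii).

The $(m,K)$-tournament has $h(s)=\frac Km\mathbb E\,S(Z-s)$, where $Z$ is the $m$th largest of $K-1$ noise draws. Let $K\to\infty$ with $m/K\to S(z)$. Then $Z\to z$ in probability. Since $f$ and $f'$ are bounded and continuous, $h'(0)$ and $h''(0)$ tend to their values for the cutoff. This proves the first claim of (iv).

For the remaining cases, differentiate $h(s)=\int\varphi(F(z+s))f(z)\,dz$ and integrate by parts. Every tournament satisfies

$$h'(0)=\int\varphi'(F)f^2>0,\qquad h''(0)=\frac12\int\varphi''(F)f^3. \tag{9}$$

**Case 3: $m\le K-2$.** Then $\varphi''(u_0)>0$ for some $u_0\in(0,1)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put

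$$f(z)=(1-\eta)\,\phi\big(z+\Phi^{-1}(u_0)\big)+\frac\eta\sigma\,\phi(z/\sigma),\qquad u_\eta=(1-\eta)u_0+\eta\Phi .$$

Substitute $z=\sigma y$ in (9). As $\sigma\to0$,

$$\sigma^2\gamma\to\frac{\eta^3}2\int\varphi''(u_\eta)\phi^3-\eta^4\Big(\int\varphi'(u_\eta)\phi^2\Big)^2 .$$

This is positive for small $\eta$, because $u_\eta\to u_0$ uniformly. Fixing such an $\eta$ and taking $\sigma$ small proves (iii).

**Case 4: $\lambda(z)\to0$ as $z\to\infty$.** For the $(1,K)$-tournament, $\varphi(u)=Ku^{K-1}$. Let $Z_2$ and $Z_3$ be the second and third largest of $K\ge3$ noise draws. By (9),

$$a_K:=h'(0)=K(K-1)\int F^{K-2}f^2=\mathbb E\,\lambda(Z_2),\qquad h''(0)=\mathbb E\big[\lambda(Z_3)^2\big].$$

Also,

$$\mathbb E\,\lambda(Z_3)=\frac{K(K-1)(K-2)}2\int F^{K-3}(1-F)f^2=a_K+\frac K2(a_{K-1}-a_K).$$

The hazard rate is bounded and $Z_2\to\infty$ in probability, so $a_K\to0$. Since $a_K>0$, there are infinitely many $K$ with $a_{K-1}>a_K$. For each of them,

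$$\gamma\ge\big(\mathbb E\,\lambda(Z_3)\big)^2-a_K^2>0 .$$

This completes (iv). □
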